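# ProbeRank: The Price of Confident Users in Online Pairwise Learning to Rank

Claude

*Autonomous unpublished manuscript*

## Abstract

Online pairwise learning to rank fits a logistic model to comparisons of neighbouring documents and pays for every mis-ordered pair. However, its known guarantees, starting with that of PairRank, contain a power of the inverse sigmoid slope $1/c_\mu\asymp e^{2B}$, where $B$ bounds the scores. We determine how much of this factor is necessary in every dimension $d\ge3$.

For i.i.d. queries and a fixed list length and gap, the minimax regret is $\min\{\sqrt T,1/p,\Psi\}$, up to a factor $d^2$ and logarithms. Here $p$ is the smallest probability that two adjacent positions are compared, which is zero for PairRank's pairing, and $\ln\Psi$ is the cutoff rate of a Gaussian channel. In high dimension $\Psi\asymp c_\mu^{-1/2}$, so the factor $c_\mu^{-4}$ in PairRank's bound can be lowered to $c_\mu^{-1/2}$ and no further. In fixed dimension $\Psi\asymp B^{d/2-1}$, and adversarial queries raise this to $B^{d/2+o(1)}$. As a consequence, making users more accurate can increase the optimal regret exponentially.

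## 1 Introduction

Online learning to rank (OL2R) improves a ranker using feedback on the lists that it displays. Jia, Wang, Guo and Wang [1] gave the problem a pairwise formulation. Their algorithm, PairRank, trains a linear RankNet on disjoint pairs of positions, such as $(1,2),(3,4),\dots$, and its regret counts mis-ordered pairs. They state a regret bound of order $\log^4T$.

The coefficient of that bound contains $(p^*)^{-2}c_\mu^{-4}$. Here $p^*$ is the probability that the whole list is examined, and $c_\mu$ is the smallest slope of the sigmoid over the possible score differences. With scores in $[-B,B]$, the second factor is about $e^{8B}$. It looks like an artifact of the analysis, since a larger $B$ describes users who make fewer mistakes.

The obstacle is that accurate comparisons reveal signs and hide magnitudes. Feedback can confirm the order at positions $(1,2)$ and $(3,4)$ while saying almost nothing about $(2,3)$. To check that pair, the ranker must display a list that it believes to be wrong. Its regret therefore depends on how much one check reveals about other queries.

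In this work we measure that quantity. We construct queries on which every ranker needs about $\Psi$ separate checks, where $\Psi$ is an explicit Bessel function expression in $d$ and $B$. We then show that no distribution of queries is substantially harder, and that a simple ranker, ProbeRank, attains the bound. The main step reduces an asymmetric interaction between document pairs and parameters to Gaussian energy on a sphere. An ordered version of this reduction handles adversarial queries.

## 2 Related Work

Two lines of work are closest. The first concerns pairwise regret in OL2R. Jia and Wang extended PairRank to neural rankers [2] and to perturbed feedback [3], with regret of order $\log^2T$. Their key estimates carry $c_\mu^{-2}$. We know of no earlier lower bound on the dependence on $c_\mu$ in this setting. Lower bounds for click regret [4] and top-1 relevance feedback [5] concern other losses or other observations.

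The second line concerns curvature in logistic and preference bandits. There, $1/c_\mu$ can be moved out of the leading regret term [6, 7, 8], but exponential obstructions are known. Dong, Ma and Van Roy [9] obtain one from exponentially many nearly deterministic arms, and Jun et al. [10] obtain an additive one for pure exploration. Bakhtiari et al. [11] show that the logistic eluder dimension is at least of order $\exp(\min\{S,d\}/4300)$ for parameters of norm $S$. Our hard instance is a packing in the same spirit. We go further by finding the exact exponent for every ratio $d/B$, with a matching upper bound. In ranking, the factor also multiplies $\log T$.

Several ingredients are borrowed. Paying to discover one's mistakes is the apple tasting phenomenon [12]. Our upper bounds follow the disagreement and eluder templates [13, 14, 15], with standard likelihood [16] and Bayesian mixture [17] estimates. Random coding with deletion is classical, and the exponent we obtain appears in Shannon's study of the Gaussian channel [18]. A weighted Turán inequality was applied to logistic bandits in [9], and the Hilbert matrix was used to study triangular patterns in [19].

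## 3 Method

In this section we state the model, describe ProbeRank and give the regret bounds. Complete proofs are in the appendices. The letters $c,C$ denote positive universal constants that may change between occurrences.

### 3.1 Problem Formulation

At round $t\le T$, a query brings $L$ documents with features $x_1,\dots,x_L$ in the unit ball of $\mathbb R^d$. Their scores are $x_i^\top\theta^*$, for an unknown $\theta^*\in\Theta=\{\theta:\|\theta\|\le B\}$. Write $x_{ij}=x_i-x_j$ and $\sigma(s)=1/(1+e^{-s})$. Scores within a query differ by at least $g>0$, and we put $\gamma=\min\{g,1\}$. In the notation of [1],
$$B=uQ,\qquad \Delta_{\min}\ge\sigma(g)-\tfrac12,\qquad c_\mu=\dot\sigma(2B)\asymp e^{-2B}.$$

The ranker displays a permutation $\tau_t$. A set $S_t\subseteq\{1,\dots,L-1\}$ is then drawn from a fixed law, independently of everything so far. For each $k\in S_t$, the ranker sees an independent comparison of the documents $i,j$ at positions $k,k+1$. Document $i$ wins with probability $\sigma(x_{ij}^\top\theta^*)$.

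Let $p_k=\Pr(k\in S_t)$ and $p=\min_kp_k$, with $1/0=\infty$. We assume $p_1\ge1/2$. The pairing $(1,2),(3,4),\dots$ has $p=0$, even for users who read the whole list. Comparing all examined neighbours gives $p=p^*$.

The regret is $R_T=\mathbb E\sum_tK(\tau_t,\tau_t^*)$, where $K$ counts the pairs ordered differently from the ideal ranking $\tau^*_t$. Let $R_T^{\rm iid}$ be its minimax value when queries are i.i.d. from an unknown law. Let $R_T^{\rm adv}$ be its minimax value when an adaptive adversary chooses them. The ranker knows $d,L,B,g,T$ and the law of $S_t$. Throughout,
$$d\ge3,\qquad L\ge3,\qquad T\ge2,\qquad B\ge\max\{1,8gL\}.$$

**Definition 1 (Cutoff number).** For $V$ uniform on the unit sphere of $\mathbb R^n$, let
$$\Phi_n(b)=\mathbb E\,e^{-b(1-V_1)}=\Gamma(\tfrac n2)\,(2/b)^{n/2-1}e^{-b}I_{n/2-1}(b),$$
where $I$ is the modified Bessel function. Set
$$\Psi=1/\Phi_{d-1}(B),\qquad \ell=2+\ln(B\Psi).$$

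### 3.2 Online Pairwise Learning to Rank by Probing

#### 3.2.1 Uncertainty Quantification

ProbeRank records at most one comparison per round. Let $z_t$ be its feature difference and $y_t\in\{\pm1\}$ its outcome, with $z_t=0$ if none is recorded. Define
$$\mathcal L_t(\theta)=-\sum_{s\le t}\ln\sigma(y_sz_s^\top\theta),\qquad \beta=1+\ln T+d\ln(1+4BT).$$
The confidence sets are $\mathcal C_1=\Theta$ and
$$\mathcal C_{t+1}=\{\theta\in\mathcal C_t:\mathcal L_t(\theta)\le\min\nolimits_\Theta\mathcal L_t+\beta\}.$$
They are compact, convex and nested. We measure information by the squared Hellinger distance
$$H(z,\theta)=1-\sum_{y=\pm1}\sqrt{\sigma(yz^\top\theta^*)\,\sigma(yz^\top\theta)},$$
which is even in $z$. Let $\mathcal F_t$ be the history at the end of round $t$.

**Lemma 1 (Confidence set).** There is an event $\mathcal E$ of probability at least $1-3/T$ on which, for all $t\le T$, we have $\theta^*\in\mathcal C_t$ and every $\theta\in\mathcal C_t$ satisfies
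$$\sum_{s<t}H(z_s,\theta)\le2\beta,\qquad \sum_{s<t}\mathbb E[H(z_s,\theta)\mid\mathcal F_{s-1}]\le2\beta .$$

**Definition 2 (Uncertain pair).** A pair $(i,j)$ is *uncertain* at round $t$ if $x_{ij}^\top\theta=0$ for some $\theta\in\mathcal C_t$.

This is a convex feasibility test. By convexity, all parameters in $\mathcal C_t$ agree on the order of every other pair.

#### 3.2.2 Exploration by Probing

**Algorithm 1 (ProbeRank).** At each round $t$:

1. Sort the documents by any $\theta\in\mathcal C_t$, or arbitrarily if $\mathcal C_t$ is empty.
2. If some pair is uncertain, choose one such pair uniformly at random and move it to positions 1 and 2. Call this round a *probe*.
3. Display the list. If the round is a probe and $1\in S_t$, record the top comparison.

Unlike shuffling within blocks, a probe may violate orders that are already certain. Section 4.3 shows why this helps.

### 3.3 Regret Analysis

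Call $(z,\theta)$ a *tie* if $0<\|z\|\le2$, $\theta\in\Theta$ and $z^\top\theta=0$. Every uncertain pair gives a tie. Put
$$f(z,\theta)=\min\{1,e^{-z^\top\theta}\}.$$
Up to a factor 2, this is the probability under $\theta$ that the first document of the pair $z$ loses. The next lemma limits how well the parameter of one tie can hide from comparisons on other ties.

**Lemma 2 (Interaction of ties).** Let $W_1=300\,\ell\Psi$ and $W_2=B\Psi e^{C\sqrt\ell}$, for a sufficiently large $C$.

(a) If $(z,\theta)$ and $(z',\theta')$ are i.i.d. ties, then $\mathbb E f(z',\theta)\ge1/W_1$.

(b) Every sequence of $n$ ties satisfies $\sum_{j<i}f(z_j,\theta_i)\ge n^2/W_2-n/2$.

This interaction translates into information about $\theta^*$. Let $D=Cd\ln(2B/\gamma)$, for a sufficiently large $C$.

**Lemma 3 (Information in probes).** Consider ties with $z^\top\theta^*\ge\gamma$.

(a) Two i.i.d. such ties satisfy $\mathbb EH(z',\theta)\ge c\gamma^2/(DW_1)$.

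(b) If $n$ such ties satisfy $\sum_{j<i}H(z_j,\theta_i)\le2\beta$ for each $i$, then $n\le C\beta DW_2/\gamma^2$.

We can now state the main results. Let $A=CL^4d^2\gamma^{-2}\ln^4(BLT/\gamma)$.

**Theorem 1 (I.i.d. queries).**
$$c\,e^{-CgL}\min\{\sqrt T,\,1/p,\,\Psi\}\ \le\ R_T^{\rm iid}\ \le\ A\min\{\sqrt T,\,1/p,\,\Psi\}.$$
If $p=0$, then also $\liminf_{T\to\infty}R_T^{\rm iid}/\ln T\ge c\,e^{-CgL}\Psi$.

**Theorem 2 (Adversarial queries).**
$$c\,e^{-CgL}\min\{\sqrt T,\,1/p,\,B\Psi/\ell\}\ \le\ R_T^{\rm adv}\ \le\ A\min\{\sqrt T,\,1/p,\,B\Psi e^{C\sqrt\ell}\}.$$
The lower bound uses only query sequences fixed in advance.

*Proof Sketch.* The full proofs are in Appendix D. For the lower bound, we build about $\Psi$ queries, each with an upper and a lower group of documents. For each query there is an alternative parameter that swaps the two documents where the groups meet. This alternative is almost invisible on the other queries and on comparisons within a group, so each query must be checked separately. An adversary can reuse the construction at about $B/\ell$ successive scales.

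For the upper bound, Lemmas 1 and 3 bound the number of probes, which gives the third term of each minimum. A Bayesian ranker gives the other two terms. ∎

*Remark (1).* Fix $L$ and $g$, and take $d\ge B^2$, so that $\Psi\asymp c_\mu^{-1/2}$ (Section 4.1). With PairRank's pairing, a bound polylogarithmic in $T$ must contain $c_\mu^{-1/2}$ up to a power of $B$, even if $p^*=1$. If all examined neighbours are compared, then either $1/p^*$ or the power of $1/c_\mu$ can be removed from the bound. They cannot both be removed.

*Remark (2).* The analysis in [1] treats the observed differences as i.i.d. with a nonsingular second moment. That condition involves the ranker's own choices, and we do not impose it. Requiring the candidate features to be well conditioned weakens the minimax lower bound of Theorem 1 by at most a factor $Cd^2$. Revealing a comparison for *every* pair of examined documents weakens it, with $p=p^*$, by at most $CL$. Both variants are proved in Appendix D.2.

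## 4 Examples

### 4.1 The Three Regimes

For $V$ uniform on the sphere of $\mathbb R^{d-1}$, the even moments of $V_1$ are at most those of $N(0,1/(d-1))$. Together with Jensen's inequality, this gives
$$e^{B-B^2/(2d-2)}\le\Psi\le e^B. \tag{1}$$
The density of $V_1$ is proportional to $(1-\rho^2)^{(d-4)/2}$, so Laplace's method gives the other regimes. The table shows the third term of each minimum as $B\to\infty$.

| Regime | I.i.d. queries | Adversarial queries |
|---|---|---|
| $d$ fixed | $\Theta(B^{d/2-1})$ | $B^{d/2+o(1)}$ |
| $d/B\to\alpha\in(0,\infty)$ | $e^{(E(\alpha)+o(1))B}$ | $e^{(E(\alpha)+o(1))B}$ |
| $d\ge B^2$ | $\Theta(c_\mu^{-1/2})$ | $c_\mu^{-1/2+o(1)}$ |

Here
$$E(\alpha)=1-\rho-\frac\alpha2\ln(1-\rho^2),\qquad \rho=\frac{\sqrt{\alpha^2+4}-\alpha}{2}.$$
The kernel $e^{-B(1-v^\top v')}$ is the Bhattacharyya coefficient of $N(2\sqrt Bv,I)$ and $N(2\sqrt Bv',I)$. Thus $\ln\Psi$ is the cutoff rate, per block of length $d-1$, of a Gaussian channel with spherical inputs of energy $4B$.

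### 4.2 More Accurate Users Can Be Exponentially Worse

Fix $L$ and use PairRank's pairing. Consider query distributions and vectors $\|\vartheta\|\le1$ with $|x_{ij}^\top\vartheta|\ge c_0/L$ for all pairs, where $c_0$ is a small constant. Let $\theta^*=B\vartheta$ and $T=\lceil e^d\rceil$. Raising $B$ leaves the queries and their ideal rankings unchanged, and makes every comparison more accurate.

For $B=1$, Theorem 1 gives regret $O(d^6)$. For $B=d-1$, Theorem 1 and (1) force regret at least
$$c\,e^{(1/2-Cc_0)(d-1)}\ge c\,e^{d/4}.$$

### 4.3 The Cost of Preserving Certain Orders

Take $L=3$, $S_t=\{1\}$ and $B\ge24$. Repeat the single query
$$x_1=(1,0,0),\qquad x_{2,3}=\big(-\sqrt{1-1/B},\ \pm1/\sqrt B,\ 0\big),$$
and let $\theta^*$ be one of $(\sqrt{B^2-B},\pm\sqrt B,0)$. The two parameters disagree on documents 2 and 3. Under both, document 1 leads by at least $2B-3$.

Suppose a ranker always keeps document 1 first. By (6) below, each round has divergence at most $152e^{-2B}$ between the two parameters. By Pinsker's inequality, the average error probability stays at least $1/4$ for $e^{2B}/304$ rounds. Its regret is therefore $\Omega(\min\{T,1/c_\mu\})$. ProbeRank has regret $O(\sqrt B\ln^4(BT))$ on this example.

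## 5 Conclusion

For a fixed list length and gap, the score scale enters the minimax pairwise regret through the cutoff number $\Psi$. In high dimension the optimal power of $1/c_\mu$ is $1/2$. At long horizons, the way to avoid this cost is to observe every adjacent pair of positions sufficiently often.

We have not matched the factors in $d$, $L$ and $g$, the logarithms, or the factor $e^{O(\sqrt\ell)}$ in Theorem 2. Examination that depends on the displayed documents is outside our model.

## Appendix A: Preliminaries

We use two classical inequalities.

- **Motzkin–Straus [20].** If a graph has no clique larger than $\omega$ and $a_i\ge0$, then $\sum a_ia_j\ge(\sum_i a_i)^2/\omega$. The left sum is over ordered non-adjacent pairs, including $i=j$.
- **Hilbert [21].** For vectors $a_i,b_i$, we have $\sum_{i\ne j}a_i^\top b_j/(i-j)\le\pi(\sum\|a_i\|^2)^{1/2}(\sum\|b_i\|^2)^{1/2}$. This follows from the scalar form, applied to each coordinate, and Cauchy–Schwarz.

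**Spherical estimates.** Jensen's inequality and the monotonicity of $e^b\Phi_n(b)=\mathbb E\cosh(bV_1)$ give
$$\Phi_n(sb)\ge\Phi_n(b)^s\quad(s\ge1),\qquad \Phi_n(b-x)\le e^x\Phi_n(b)\quad(0\le x\le b). \tag{2}$$

For i.i.d. unit vectors $v,v'\in\mathbb R^d$ with any law,
$$\mathbb E\,e^{-b(1-v^\top v')}\ge\Phi_d(b). \tag{3}$$
Indeed, the kernel is positive definite, and its integral in one variable against the uniform law is the constant $\Phi_d(b)$. Expanding the nonnegative energy of the difference between the two laws gives (3).

Next, write a uniform unit vector of $\mathbb R^d$ as $V=(\sqrt{1-Y^2}\,V',Y)$, where $V'$ is uniform on the sphere of $\mathbb R^{d-1}$ and independent of $Y$. Then $1-V_1\le1-V_1'+Y^2$. Since $d\ge3$, the density of $|Y|$ is non-increasing on $[0,1]$, so $\Pr(|Y|\le B^{-1/2})\ge B^{-1/2}$. Hence
$$\Phi_d(B)\ge\frac1{e\sqrt B\,\Psi}\ge e^{-\ell}. \tag{4}$$

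**Sigmoid estimates.** If $a=z^\top\theta^*\ge0$ and $b=z^\top\theta$, then
$$H(z,\theta)\ge\frac{f(z,\theta)}8-\frac{e^{-a}}2,\qquad H(z,\theta)\ge\frac{e^{-a}}{700}\min\{1,(a-b)^2\}. \tag{5}$$
To see this, let $\chi(s)=\sqrt{\sigma(-s)}$, so that $H\ge\frac12(\chi(a)-\chi(b))^2$. The first bound follows from $(x-y)^2\ge y^2/2-x^2$, with $\chi(b)^2\ge f/2$ and $\chi(a)^2\le e^{-a}$. For the second, $\chi$ is monotone, and on $[a-1,a+1]$ we have $\chi'(s)^2=\sigma(-s)\sigma(s)^2/4\ge e^{-a}/(128e)$.

Finally, for all real $a,b$,
$$\mathrm{KL}\big(\mathrm{Ber}(\sigma(a))\,\|\,\mathrm{Ber}(\sigma(b))\big)\le\ln(1+e^{-b})+e^{-a}(b-a)_+\le2e^{-a}\cosh(b-a). \tag{6}$$
The first step bounds the two terms of the divergence separately. The second uses $\ln(1+x)\le x$ and $x_+\le e^x$.

**Lemma 4.** Let $\|z_i\|\le2$, $\|\delta_i\|\le2B$ and $z_i^\top\delta_i\ge\gamma$ for $i\le n$, where $n\ge2D$. Then
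$$\Sigma:=\sum_{j<i}\min\{1,(z_j^\top\delta_i)^2\}\ge\frac{\gamma^2n^2}{4D}.$$

*Proof.* First consider a subsequence of length $m$ within which $\sum_{j<i}(z_j^\top\delta_i)^2<\gamma^2$ for every $i$. As in [13], put $M_i=\frac{\gamma^2}{4B^2}I+\sum_{j<i}z_jz_j^\top$. Then $\|\delta_i\|_{M_i}^2\le2\gamma^2$, so $\|z_i\|^2_{M_i^{-1}}\ge1/2$. Comparing determinant and trace gives $(3/2)^m\le(1+16mB^2/(d\gamma^2))^d$. Thus $m\le D$.

Now keep each index independently with probability $2D/n$. Delete each kept $i$ whose terms of $\Sigma$ with kept $j<i$ sum to at least $\gamma^2$. Since $\gamma\le1$, the survivors form a subsequence of the kind above. Taking expectations gives $D\ge2D-(2D/n)^2\Sigma/\gamma^2$. ∎

## Appendix B: Proof of ProbeRank's Confidence Set (Lemma 1)

Take a $1/(2T)$-net of $\Theta$ with at most $(1+4BT)^d$ points. For a net point $\theta$, let $Z_t=\mathcal L_t(\theta^*)-\mathcal L_t(\theta)$. Given the past and $z_s$, the likelihood ratio of round $s$ has mean 1, and its square root has mean $1-H(z_s,\theta)$. So the exponentials of
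$$Z_t,\qquad \frac{Z_t}2+\sum_{s\le t}H(z_s,\theta),\qquad \frac{Z_t}2+\sum_{s\le t}\mathbb E[H(z_s,\theta)\mid\mathcal F_{s-1}]$$
are supermartingales starting at 1. By Ville's inequality and a union bound, with probability at least $1-3/T$ all three quantities stay at most $\beta-1$ for all net points. Call this event $\mathcal E$.

Each loss is 2-Lipschitz in $\theta$, and each $H(z,\cdot)$ is 1-Lipschitz. Moving to the nearest net point therefore changes $\mathcal L_t$ and either sum by at most 1. On $\mathcal E$, the first quantity gives $\mathcal L_t(\theta^*)\le\min_\Theta\mathcal L_t+\beta$ for all $t$, so $\theta^*$ is never removed.

If $\theta\in\mathcal C_{t+1}$, its nearest net point has $Z_t\ge-\beta-1$. Either sum at $\theta$ is then at most $(\beta-1)+(\beta+1)/2+1\le2\beta$. ∎

## Appendix C: Proofs of Lemmas 2 and 3

Stretching $z$ to norm 2 and $\theta$ to norm $B$ can only decrease each value of $f$. So can replacing $\theta=0$ by a vector of norm $B$ orthogonal to its own $z$. In Lemma 2 we may therefore write every tie as $(2\zeta,B\eta)$, with $\zeta$ and $\eta$ orthonormal.

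### C.1 Proof of Lemma 2(a)

Let $\epsilon=1/(5\ell)\le1/10$. Draw $\phi,\phi'$ independently and uniformly from $[\pi/4-\sqrt\epsilon,\pi/4+\sqrt\epsilon]$. Define unit vectors
$$u=\zeta\cos\phi+\eta\sin\phi,\qquad v=\zeta\cos\phi-\eta\sin\phi,$$
and define $u',v'$ likewise. Then
$$1-v^\top v'\ge u^\top u'-v^\top v'=2\cos\phi\sin\phi'\,\zeta^\top\eta'+2\cos\phi'\sin\phi\,\zeta'^\top\eta .$$
Let $\mu=\max\{0,\min\{\zeta^\top\eta',\zeta'^\top\eta\}\}$. The left side is nonnegative, so
$$1-v^\top v'\ge2\mu\sin(\phi+\phi')\ge2\mu(1-2\epsilon).$$
Since $(1+4\epsilon)(1-2\epsilon)\ge1$, it follows that
$$e^{-(1+5\epsilon)B(1-v^\top v')}\le e^{-2B\mu}\,e^{-\epsilon B\|v-v'\|^2/2}. \tag{7}$$

The first factor on the right is at most $f(z,\theta')+f(z',\theta)$ and does not depend on the angles. For the second factor, fix everything except $\phi$, and let $\phi_0$ minimize $\|v(\phi)-v'\|$ over its interval. Then
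$$\|v(\phi)-v'\|\ge\tfrac12\|v(\phi)-v(\phi_0)\|\ge|\phi-\phi_0|/\pi.$$
The average of the second factor over $\phi$ is thus at most
$$\frac1{2\sqrt\epsilon}\int_{\mathbb R}e^{-\epsilon Bs^2/(2\pi^2)}\,ds\le\frac4{\epsilon\sqrt B}.$$

Take expectations in (7), and apply (3), (2) and (4):
$$\frac8{\epsilon\sqrt B}\,\mathbb Ef(z',\theta)\ge\Phi_d\big((1+1/\ell)B\big)\ge\frac{\Phi_d(B)}e\ge\frac1{e^2\sqrt B\,\Psi}.$$
The claim follows because $40e^2<300$. ∎

### C.2 Proof of Lemma 2(b)

Only one of $f(z_j,\theta_i)$ and $f(z_i,\theta_j)$ is now available, so we must control their asymmetry. Put $u_i=(\zeta_i+\eta_i)/\sqrt2$ and $v_i=(\zeta_i-\eta_i)/\sqrt2$. These two vectors are orthonormal, and
$$2\zeta_j^\top\eta_i=1-v_i^\top v_j+X_{ji},\qquad X_{ji}=(u_i-u_j)^\top(v_i+v_j)-\tfrac12\|u_i-u_j\|^2. \tag{8}$$
Set $\lambda=130\sqrt\ell$, $s=\lambda/\sqrt B$ and $\epsilon=\lambda/B$. Join $j<i$ by an edge if $\|v_i-v_j\|\le s$ and $X_{ji}>\epsilon$.

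**Bounding the cliques.** Take a clique, let $v_0$ be one of its vectors, and put $\tilde v_i=v_i-v_0$. Then $\|\tilde v_i\|\le s$ and $u_i^\top v_0=-u_i^\top\tilde v_i\in[-s,s]$. Split the clique into at most $13\sqrt B$ classes, on each of which $u_i^\top v_0$ varies by at most $\epsilon/6$. For $j<i$ in one class,
$$(u_i-u_j)^\top(\tilde v_i+\tilde v_j)>\tfrac23\epsilon+\tfrac12\|u_i-u_j\|^2.$$
By Cauchy–Schwarz, this implies $\|u_i-u_j\|\le4s$. Subtract one member's $u$-vector from all those in the class, to obtain $\tilde u_i$ with $\|\tilde u_i\|\le4s$.

Split the class into at most $1+24\lambda$ subclasses, on each of which $\tilde u_i^\top\tilde v_i\in[-4s^2,4s^2]$ varies by at most $\epsilon/3$. For $j<i$ in one subclass,
$$\tilde u_i^\top\tilde v_j-\tilde u_j^\top\tilde v_i>\epsilon/3.$$
Renumber the subclass $1,\dots,m$ in order. Divide by $i-j$, sum over $j<i$, and apply Hilbert's inequality:
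$$\frac\epsilon3\,m(\ln m-1)\le\sum_{i\ne j}\frac{\tilde u_i^\top\tilde v_j}{i-j}\le4\pi ms^2.$$
Hence $\ln m\le1+12\pi\lambda$. Every clique therefore has size at most $\omega=13\sqrt B\,e^{1+62\lambda}$.

**Bounding the energy of non-edges.** Let $G_{ij}=e^{-B(1-v_i^\top v_j)}$. Up to a common normalizing constant, $G_{ij}=\int_{\mathbb R^d} a_i(y)a_j(y)\,dy$, where $a_i(y)=e^{-B\|y-v_i\|^2}\ge0$. Apply the Motzkin–Straus inequality for each $y$, integrate, and use (3) and (4):
$$\sum_{(i,j)\text{ non-adjacent}}G_{ij}\ge\frac1\omega\sum_{i,j}G_{ij}\ge\frac{n^2\Phi_d(B)}\omega\ge\frac{n^2e^{-\ell-62\lambda}}{13}.$$

The diagonal contributes $n$. Pairs with $\|v_i-v_j\|>s$ contribute at most $n^2e^{-\lambda^2/2}$. This is at most half of the right side, since $\lambda^2/2\ge62\lambda+390\ell$. Every remaining non-adjacent pair $j<i$ has $X_{ji}\le\epsilon$, so (8) gives $f(z_j,\theta_i)\ge e^{-\lambda}G_{ij}$. Therefore
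$$\sum_{j<i}f(z_j,\theta_i)\ge\frac{n^2}{52\,e^{\ell+63\lambda}}-\frac n2 .$$
Since $e^\ell=e^2B\Psi$, this proves the claim. ∎

### C.3 Proof of Lemma 3

Let $W=W_1$ in part (a) and $W=W_2$ in part (b). Call a tie *saturated* if $e^{-z^\top\theta^*}\le1/(8W)$. By (5), for every $\theta$,
$$H(z,\theta)\ge\begin{cases}\dfrac{f(z,\theta)}8-\dfrac1{16W}&\text{if saturated},\\[2mm] \dfrac{\min\{1,(z^\top(\theta^*-\theta))^2\}}{5600\,W}&\text{otherwise}.\end{cases}$$

(a) Condition both ties on the more likely of the two classes. This loses a factor of at most 4, and the ties remain i.i.d. In the saturated class, Lemma 2(a) gives $\mathbb EH\ge1/(16W)$. In the other class, apply Lemma 4 to $\lceil2D\rceil$ independent copies with $\delta_i=\theta^*-\theta_i$, and take expectations. This gives
$$\mathbb E\min\{1,(z'^\top(\theta^*-\theta))^2\}\ge\gamma^2/(2D),$$
which suffices.

(b) Since $H\ge0$, each class inherits the hypothesis. If there are $n_1$ saturated ties, Lemma 2(b) gives $2\beta n_1\ge n_1^2/(16W)-n_1/16$, so $n_1\le33\beta W$. If there are $n_2\ge2D$ other ties, Lemma 4 gives $2\beta n_2\ge c\gamma^2n_2^2/(DW)$. Adding the bounds on $n_1$ and $n_2$ proves the claim. ∎

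## Appendix D: Proof of Theorems 1 and 2

### D.1 Upper Bounds

The parameters are known, so it suffices to give one ranker for each term of the minimum. On $\mathcal E$, ProbeRank has regret only in probes, and each probe costs at most $L^2$. The complement of $\mathcal E$ contributes at most $3L^2$.

**I.i.d. queries.** Let $\nu$ be the law of the difference $z$ of a uniformly chosen pair from a random query, oriented so that $z^\top\theta^*>0$. Let
$$U_t=\{z:z^\top\theta=0\text{ for some }\theta\in\mathcal C_t\}.$$
These sets decrease with $t$. Each uncertain pair is recorded with probability at least $\frac12\binom L2^{-1}$. So on $\mathcal E$, Lemma 1 gives
$$\frac{t-1}2\int_{U_t}H(z',\theta)\,d\nu(z')\le2\beta\qquad\text{for all }\theta\in\mathcal C_t.$$

Suppose $t\ge2$ and $\nu(U_t)>0$. Draw $z$ from $\nu$ conditioned on $U_t$, and let $\theta$ be the point of least norm in $\mathcal C_t\cap z^\perp$. Averaging the last display over $z$ and applying Lemma 3(a) gives
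$$\nu(U_t)\le\frac{C\beta DW_1}{\gamma^2(t-1)}.$$
Round $t$ is a probe with probability at most $L^2\,\mathbb E\nu(U_t)$. The complement of $\mathcal E$ adds at most $3/T$ to this expectation. Summing over $t$,
$$R_T\le CL^4\gamma^{-2}\beta D\,\ell\,\Psi\ln T.$$
This is at most $A\Psi$ when $\Psi\le T$, which is the only case needed.

**Adversarial queries.** Each recorded difference $z_t$ forms a tie with some $\theta_t\in\mathcal C_t$. Orient it so that $z_t^\top\theta^*>0$. On $\mathcal E$, Lemmas 1 and 3(b) bound the number of recorded comparisons by $C\beta DW_2/\gamma^2$. The complement of $\mathcal E$ adds at most 3 to its expectation. The expected number of probes is at most twice the expected number recorded. Hence $R_T\le AW_2$.

**The terms $\sqrt T$ and $1/p$.** Maintain the posterior from a uniform prior on $\Theta$, using all observed comparisons. Orient each pair of documents so that the first wins with posterior predictive probability at least $1/2$. Every tournament has a Hamiltonian path; take one as the proposed list. With probability $1-\epsilon$, display it. Otherwise, move a uniformly chosen adjacent pair to the top.

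If the proposed list is wrong, the first document of some adjacent pair has true winning probability at most $\sigma(-g)$. That pair is compared with probability at least $q=(1-\epsilon)p+\epsilon/(2L)$. When it is, the true and predicted laws of the round's outcomes have divergence at least $c\gamma^2$, by data processing and Pinsker's inequality.

The expected sum of these divergences is the expected log-likelihood ratio of $\theta^*$ to the mixture. For $\alpha=1/(4BLT)$, the set $(1-\alpha)\theta^*+\alpha\Theta$ has prior mass $\alpha^d$. On this set the log-likelihood is within 1 of its value at $\theta^*$. The log-likelihood ratio is thus at most $1+d\ln(4BLT)$. For any adaptive adversary, it follows that
$$R_T\le L^2\Big(\epsilon T+\frac{Cd\ln(BLT)}{\gamma^2q}\Big).$$
Taking $\epsilon=0$ gives $A/p$, and taking $\epsilon=T^{-1/2}$ gives $A\sqrt T$. ∎

### D.2 Lower Bounds

**The code.** Let $m=B-4gL\ge B/2$ and $\bar m=(1-1/\ell)m\ge2g$. By (2) and $\Phi_{d-1}(m)\ge e^{-\ell}$,
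$$\bar\Phi:=\Phi_{d-1}(\bar m)\le e\,\Phi_{d-1}(m)\le e^{1+4gL}/\Psi.$$
Fix a unit vector $\mathbf e$. For unit vectors $w,w'\perp\mathbf e$, let
$$F(w,w')=2e^{-\bar m}\cosh(\bar m\,w^\top w').$$
For independent uniform $w,w'$, its mean is $2\bar\Phi$.

Draw $\lceil e^{-2g}/(4\bar\Phi)\rceil$ independent uniform vectors. For each one, the sum of $F$ over the others has mean at most $e^{-2g}/2$. By Markov's inequality, in some outcome at least half of these sums are at most $e^{-2g}$. Keeping those vectors gives $w_1,\dots,w_n$ with
$$n\ge c\,e^{-CgL}\Psi,\qquad \sum_{j\ne i}F(w_i,w_j)\le e^{-2g}\quad\text{for all }i. \tag{9}$$
In particular, $\bar m(1-w_i^\top w_j)\ge2g$ for $i\ne j$, and $\sum_jF(w_i,w_j)\le3$.

**The queries.** Let $J=\lceil m/((1+2g)\ell)\rceil$. For $0\le r<J$, put $m_r=m-(1+2g)r\ge\bar m$. Choose $k$ with $p_k=p$. Query $q=(r,i)$ has $k$ *upper* documents $x_0,\dots,x_{k-1}$ and $L-k$ *lower* documents $-x_0,\dots,-x_{L-k-1}$, where
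$$x_a=\frac{\sqrt2}B\Big[\Big(\frac{m_r-g}2+2ga\Big)\mathbf e+\frac m2w_i\Big].$$
Both coefficients in the bracket lie in $[0,B/2]$, so $\|x_a\|\le1$. The parameters, all in $\Theta$, are
$$\theta_0=\frac B{\sqrt2}\,\mathbf e,\qquad \theta_{(r',j)}=\frac B{\sqrt2}\Big(\mathbf e-\frac{m_{r'}}mw_j\Big).$$

Within a group, score differences are nonzero multiples of $2g$ and are the same under all these parameters. The *cross* differences, upper minus lower, are $\xi+2g(a+b)$ with $a,b\ge0$. Here
$$\xi=m_r-g\ \text{ under }\theta_0,\qquad \xi=m_r-g-m_{r'}w_i^\top w_j\ \text{ under }\theta_{(r',j)}.$$
We need three cases.

- Under $\theta_0$, we have $\xi\ge g$.
- Under $\theta_{q'}$ with $q'=(r',j)\ne q$ and $r'\ge r$, we have $\xi+g=(m_r-m_{r'})+m_{r'}(1-w_i^\top w_j)\ge2g$.
- Under $\theta_q$, we have $\xi=-g$. All cross differences are odd multiples of $g$, and the two innermost documents swap.

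The gap condition holds in each case. For $r'\ge r$, (6) bounds the divergence between $\theta_0$ and $\theta_{q'}$ in one cross comparison on $q$ by
$$2e^{g-m_r}\cosh(m_{r'}w_i^\top w_j)\le e^ge^{-(r'-r)}F(w_i,w_j). \tag{10}$$
This uses that $e^{-x}\cosh(x\rho)$ is non-increasing in $x$ for $|\rho|\le1$. For fixed $q$, the right side of (10) sums to at most $5e^g$ over all $q'$ with $r'\ge r$.

**The environments.** Select $N$ queries and an integer $h\le T/N$.

In the i.i.d. case, use only queries with $r=0$, and draw them uniformly under every parameter. The *window* of each query is the first $Nh$ rounds.

In the adversarial case, list the queries in non-decreasing order of $r$, and present each for $h$ consecutive rounds. Under $\theta_0$, repeat the last query afterwards. Under $\theta_q$, stop advancing once $q$ is reached. The window of $q$ runs from round 1 to the end of its $h$ rounds.

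Only the three cases above occur, so all these environments are valid. Within the window of $q$, the queries have the same law under $\theta_0$ and $\theta_q$. Let $\mathrm{KL}_q$ be the divergence from the law of that window's history under $\theta_0$ to its law under $\theta_q$.

**Bounding the information.** Fix a ranker, and let $R$ be its worst-case regret. Then $R\ge1$, because its first-round regrets under $\theta_0$ and $-\theta_0$ sum to $\binom L2$. Let $R_q$ be its expected regret on query $q$ in the first $Nh$ rounds under $\theta_0$.

Adjacent cross pairs in a list alternate in direction. A list with $K\ge1$ inversions under $\theta_0$ therefore has at most $2K+1\le3K$ of them. The ideal list has just one, at position $k$. So the expected number of cross comparisons on $q$ is at most $3R_q+ph$. The chain rule and (10) give
$$\frac1N\sum_q\mathrm{KL}_q\le15e^g\frac RN+5e^gph. \tag{11}$$

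**Testing.** Suppose $h\ge16$ and $R\le h/16$. Let $E_q$ be the event that, within its window, $q$ receives its $\theta_0$-ideal list at least $h/4$ times. That list is wrong under $\theta_q$, so $\Pr_{\theta_q}(E_q)\le4R/h$. The Chernoff and Markov inequalities give
$$\Pr\nolimits_{\theta_0}(E_q^c)\le e^{-h/8}+4R/h\le1/2.$$
By data processing,
$$\mathrm{KL}_q\ge\frac12\ln\frac h{4R}-\ln2=\frac12\ln\frac h{16R}.$$

Choose $h=\lfloor\min\{T/N,e^{-g}/(10p)\}\rfloor$. If $h\ge16$, then (11) gives
$$R\ge\frac N{30e^g}\ln\frac h{16eR}. \tag{12}$$
This also holds when $R>h/16$, since the right side is then negative. It follows that
$$R\ge\min\Big\{\frac N{30e^g},\ \frac h{16e^2}\Big\},$$
and for $h<16$ this follows from $R\ge1$.

Take $N=\min\{n,\lfloor\sqrt T\rfloor\}$ for Theorem 1 and $N=\min\{Jn,\lfloor\sqrt T\rfloor\}$ for Theorem 2. Both lower bounds follow from (9), $R\ge1$ and $J\ge Be^{-2g}/(2\ell)$.

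If $p=0$ and $T\to\infty$, the i.i.d. construction has $N=n$ and $h=\lfloor T/n\rfloor$. By (12), either $R\ge\sqrt T$ or $R\ge(1-o(1))\,n\ln T/(60e^g)$. This proves the last claim of Theorem 1. ∎

**Well-conditioned features.** In the i.i.d. construction, replace the single vectors by
$$n_1=\Big\lfloor\min\Big\{\frac{e^{-2g}}{4d^2\bar\Phi},\ \frac{\sqrt T}{2d}\Big\}\Big\rfloor$$
independent uniform orthonormal bases of $\mathbf e^\perp$. Orthogonal vectors have $F=2e^{-\bar m}\le2\bar\Phi$. So Markov's inequality lets us keep half of the bases, with the sum condition in (9) holding for all their vectors.

Add the negatives of these vectors and use all the resulting queries. Since $F$ is even, the gap condition persists and the right side of (11) at most doubles. A random code vector now has mean zero and is isotropic in $\mathbf e^\perp$. At least a $2/L$ fraction of pairs are cross pairs, so the difference of a random pair has second moment at least $cI/(dL)$.

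The argument above loses at most a factor $Cd^2$. If $n_1=0$, one basis with its negatives and the bound $R\ge1$ suffice.

**All examined pairs.** Suppose that the examined positions are drawn independently of everything so far, that every examined pair yields an independent comparison, and that the last position is examined with probability $p^*$. Take $k=L-1$. Each round has fewer than $L$ cross comparisons, and the ideal list yields none unless its last position is examined. The count $3R_q+ph$ becomes $L(R_q+p^*h)$. The same argument then gives the lower bounds with $p=p^*$, divided by $CL$.
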